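# The Betweenness Polytope: What Message Passing Can Know about Structural Hole Spanners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural Hole Spanners (SHSs) connect separate parts of a network, and are often identified with the nodes of highest Betweenness Centrality (BC). The GraphSHS model predicts them by message passing on ego-network features, without node identifiers. Such a model gives the same answers on a network $G$ and on every *replica* of $G$, that is, every connected cover that preserves ego networks. We ask how BC can be distributed in these replicas. When $G$ is diamond-free, we prove, apart from degenerate cases, that the limiting distributions form exactly an explicit polytope. Every point of the polytope is approached by replicas of logarithmic diameter in which all copies of a node have equal BC. For an Erdős–Rényi graph with $C\log n/n\le p=o(n^{-4/5})$, it follows that with high probability each of the $n!$ rankings of the nodes is the true BC ranking of some replica. In the other direction, the distribution is nearly determined whenever the mean distance is close to its counting lower bound.

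## 1. INTRODUCTION

A node that links otherwise separate groups can control what passes between them (Burt, 1992). Betweenness centrality measures this advantage through shortest paths (Freeman, 1977), but it is expensive to compute. Goel, Shen, Tian and Guo (2023) therefore proposed GraphSHS, a Graph Neural Network (GNN) that learns to recognize the top-$k$ BC nodes from degree, effective size and efficiency. They also proposed Meta-GraphSHS, which is fine-tuned on each new network, because they found that one model does not suit all networks.

Goel et al. support their design with a universality theorem that assumes unique node identifiers (Loukas, 2020). Their model uses none, and they note that they cannot prove identifiers to be dispensable. Small examples show that some information about BC is lost without them (Kayali and Suciu, 2022). To our knowledge, nobody has asked how much information remains.

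**Challenges.** An answer has to overcome two difficulties.

1. **Controlling almost all shortest paths.** BC aggregates over all pairs of nodes. We must steer these paths while leaving every local view unchanged.
2. **Controlling individual nodes.** An SHS is a single node, so it is not enough to prescribe the total BC of a class of similar nodes. That total might be carried by a few of them.

*Our aim is to determine all BC distributions that are consistent with what an identifier-free model sees.*

The contributions are as follows.

- **Exact characterization.** The limiting BC distributions of the replicas of a diamond-free network form a polytope given by local linear inequalities (Theorem 1).
- **Covers with prescribed shortest paths.** Every connected graph with two independent cycles has symmetric covers of logarithmic diameter in which typical shortest paths approximate any given non-backtracking edge frequencies (Theorem 2).
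- **Every ranking occurs.** Sparse Erdős–Rényi graphs have replicas with every BC ranking (Theorem 3). On these replicas no single model beats, on average, the rule that labels all nodes normal (Corollary 2).
- **A positive counterpart.** Nearly minimal mean distance forces the distribution close to a single point (Theorem 4).

**Organization.** Section 2 covers earlier work, and Section 3 defines the problems. Section 4 proves the characterization. Section 5 derives its consequences and discusses its limits. Section 6 concludes.

## 2. RELATED WORK

The relevant work falls into three groups. Table 1 lists the closest results.

**Table 1: Results on networks that message passing cannot distinguish.**

| Reference | Main result | Information on BC |
|---|---|---|
| Bamberger (2022) | Describes and generates such networks by covers | Not studied |
| Stamm et al. (2022) | Colour refinement fixes PageRank, Katz and eigenvector centrality | Not covered |
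| Kayali and Suciu (2022) | Two-dimensional refinement fixes BC | Ordinary refinement fails on an example |
| This paper | Exact set of limiting BC distributions | All rankings can occur |

### 2.1 Learning based Solutions

Fan et al. (2019) and Maurya et al. (2019) trained GNNs to rank nodes by BC. Dachille et al. (2026) use multi-hop degree sums, which all covers preserve. Goel et al. (2023) state an $\Omega(\sqrt n/\log n)$ depth bound for constant width. The obstruction studied here holds at every depth and width.

### 2.2 Expressiveness based Results

Identifier-free GNNs are no stronger than colour refinement (Morris et al., 2019; Xu et al., 2019). The use of covers to deceive anonymous algorithms goes back to Angluin (1980). The results in Table 1 decide whether a quantity is an invariant. We determine the whole range of a quantity that is not.

### 2.3 Cover based Constructions

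The cone in Definition 3 is the fundamental cone of a cycle code. Its relation to non-backtracking walks is known (Koetter et al., 2007), and Lemma 1 proves the form we need by the Euler tour argument of Kotzig (1968).

Completing a locally injective map to a finite cover is the method of Hall (1949) and Stallings (1983). Our short words for transpositions follow an idea of Babai, Kantor and Lubotzky (1989). Distances in covers that count edge crossings modulo an integer were studied by Arzhantseva, Guentner and Špakula (2012) and Khukhro (2014). Those counters record net flow, which vanishes on a bridge for every closed walk. We distribute the crossings among many tokens so that they do not cancel. Theorem 4 uses an entropy argument in the spirit of Alon, Hoory and Linial (2002).

## 3. PRELIMINARIES AND PROBLEM DEFINITIONS

### 3.1 Preliminaries

**Notations.** Graphs are simple and, except for universal covers, finite. The network $G=(V,E)$ is connected, with $n$ nodes and $m$ edges. For a connected graph $H$, we write $|H|$ for its number of nodes and $\ell(H)$ for the mean distance between two independent uniform nodes. Its *cycle rank* is $|E(H)|-|H|+1$.

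A walk is *reduced* if it never reverses the edge just used. A closed walk $w$ is *cyclically reduced* if $ww$ is reduced. Walks are concatenated from left to right, and $P^{-1}$ is the reverse of $P$. The vector $\nu(P)$ counts the traversals of each edge by $P$, in either direction. For a vector $y$ on edges, put $y(u)=\sum_{e\ni u}y_e$.

**Covers.** A *cover* is a graph with a projection $\mathrm{pr}$ onto a base graph that is bijective on the edges at each vertex. The preimage of a vertex is its *fibre*. A cover is *symmetric* (also called regular) if its fibre-preserving automorphisms are transitive on every fibre. For a walk in a cover, $\nu$ refers to its projection.

**Definition 1 (Betweenness centrality).** $BC(u)=\sum_{s,t}\sigma_{st}(u)/\sigma_{st}$, over ordered pairs of distinct nodes other than $u$. Here $\sigma_{st}$ counts the shortest $s$–$t$ paths and $\sigma_{st}(u)$ counts those through $u$.

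**Definition 2 (Replica and profile).** The *$r$-ego network* of a node is the subgraph induced on the nodes within distance $r$. We omit $r$ when $r=1$. A *replica* of $G$ is a connected cover $H$ whose projection maps the ego network of each node $u$ isomorphically onto that of $\mathrm{pr}(u)$. Its *profile* is
$$b_H(v)=\frac{\sum_{u\in \mathrm{pr}^{-1}(v)}BC(u)}{\sum_{u\in V(H)}BC(u)},\qquad v\in V.$$

Degree, effective size and efficiency are functions of the ego network. By induction on layers, GraphSHS gives $u$ and $\mathrm{pr}(u)$ the same embedding, whatever its depth, width and parameters.

**Incidence graph.** The graph $G$ is *diamond-free* if each edge lies in exactly one maximal clique. All triangle-free graphs qualify. The *incidence graph* $B$ joins each node to the maximal cliques containing it. It has girth at least 8, because two nodes share at most one maximal clique and each triangle lies in one.

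We call $G$ *admissible* if it is diamond-free and $B$ has cycle rank at least two. The rank condition only excludes tree-like and single-ring arrangements of cliques.

### 3.2 Problem Definition

**Problem 1: Describe the possible profiles.**
*Input:* An admissible network $G$.
*Goal:* Find all limit points of $b_H$ over replicas with $|H|\to\infty$.

**Problem 2: Describe the possible spanners.**
*Input:* An admissible network $G$ and a ranking of $V$.
*Goal:* Find when large replicas *attain* the ranking, meaning that $BC(u)>BC(u')$ whenever $\mathrm{pr}(u)$ is ranked above $\mathrm{pr}(u')$.

We solve Problem 1 completely, and Problem 2 up to ties.

## 4. PROPOSED CHARACTERIZATION

### 4.1 The Betweenness Polytope

**Definition 3.** For a graph $B$, let
$$\mathcal K(B)=\{y\in\mathbb R_{\ge0}^{E(B)}:\ 2y_e\le y(u)\text{ whenever }u\in e\}.$$
If $B$ is the incidence graph of $G$, the *betweenness polytope* of $G$ is
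$$\mathcal P(G)=\{(y(v))_{v\in V}:\ y\in\mathcal K(B),\ \|y\|_1=1\}.$$

The inequalities say that traffic arriving along an edge must be able to leave along the others.

For example, let $G$ be two 4-cycles joined by a bridge. Then $\mathcal P(G)$ is a triangle. Two corners are the uniform distributions on the two cycles. The third gives $1/5$ to each end of the bridge and $1/10$ to every other node. Near the first two corners, one of the two apparent spanners has almost no share of BC.

**Theorem 1.** *Let $G$ be admissible.*

*(i) Every limit point of $b_H$, over replicas with $|H|\to\infty$, lies in $\mathcal P(G)$.*

*(ii) For all $b\in\mathcal P(G)$, $\varepsilon>0$ and $r\ge1$, there are a constant $C$ and arbitrarily large symmetric replicas $H$ with*
$$\|b_H-b\|_1\le\varepsilon,\qquad \operatorname{diam}H\le C\log|H|.$$
*In these replicas, the $r$-ego network of a node $u$ depends only on $G$, $r$ and $\mathrm{pr}(u)$.*

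The proof is in Section 4.4. It rests on the following construction.

### 4.2 Covers with Prescribed Shortest Paths

**Theorem 2.** *Let $B$ be any connected graph of cycle rank at least two. Let $y\in\mathcal K(B)$ have $\|y\|_1=1$, and let $\varepsilon>0$ and $g\ge1$. There are a constant $C$ and arbitrarily large connected symmetric covers $\widetilde B$, of girth greater than $g$ and diameter at most $C\log|\widetilde B|$, with the following property. For some $T=T(\widetilde B)>0$, every vertex $s$ and every fibre $\Phi$ satisfy*
$$\frac1{|\Phi|}\sum_{t\in\Phi}\max_{\Pi}\|\nu(\Pi)-Ty\|_1\le\varepsilon T,$$
*where $\Pi$ ranges over the shortest $s$–$t$ paths.*

A vertex of $\widetilde B$ will store many counters for each edge $e$, and a step along $e$ will change exactly one of them. This bounds from below the use of every edge on a path. We then construct a route that nearly meets all these bounds at once.

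Let $B^\circ$ be the 2-core of $B$, and let $E^\circ$ be its edge set.

#### 4.2.1 Guiding Walk

**Lemma 1.** *There is a cyclically reduced closed walk $w$ that is not a proper power, uses exactly the edges of $E^\circ$, and satisfies $\|\nu(w)/|w|-y\|_1\le\varepsilon/2$.*

**Proof.** The support of a vector in $\mathcal K(B)$ has no vertex of degree one, so it lies in $E^\circ$. The cone is rational and contains the indicator of $E^\circ$. Hence $y$ is a limit of normalized vectors $x\in\mathcal K(B)$ with even integer entries and support $E^\circ$. Fix a sufficiently close one.

Replace each edge $e$ by $x_e$ parallel copies. At a vertex with $2h$ edge ends, list the ends with copies of the same edge consecutive, and pair the $i$th with the $(i+h)$th. Since $x_e\le h$, no pair consists of copies of one edge. Following the pairs decomposes the multigraph into closed walks that are cyclically reduced in $B$.

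If there are several walks, two of them meet at a vertex, because $B^\circ$ is connected. Let their pairs there lie over $\{e,f\}$ and $\{e',f'\}$. Since $e\ne f$ and $e'\ne f'$, one of the re-pairings $\{e,e'\},\{f,f'\}$ and $\{e,f'\},\{f,e'\}$ pairs only distinct edges. It merges the two walks. Continue until one walk remains, and take its shortest root. ∎

Fix $w$, let $o$ be its starting vertex, and put $W=w^5$. Until the end of Section 4.3, implied constants depend only on $B$, $w$ and $g$.

#### 4.2.2 Seats and Gates

Orient the edges of $B$ arbitrarily. A set $\Omega$ of *seats* and permutations $\rho_e$ of $\Omega$ define a cover $Z$ on $V(B)\times\Omega$. An edge $e$ from $u$ to $u'$ lifts to the edges from $(u,\omega)$ to $(u',\rho_e\omega)$. Lifting a walk $P$ gives a permutation $\rho_P$ of $\Omega$.

For each $e\in E^\circ$ we will designate one lift as the *gate* of $e$. For each step $j$ of $W$, exactly one lift of $W$ then crosses a gate at step $j$. Let $z_j$ be the starting seat of that lift.

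**Lemma 2.** *For infinitely many $N$, there is such a system with $N$ seats in which:*

*(a) the seats $z_1,\dots,z_{|W|}$ are distinct, and $\rho_W$ fixes each of them and two further seats $z',z''$;*

*(b) every transposition of $\Omega$ equals $\rho_P$ for a closed walk $P$ at $o$ of length $O(\log N)$;*

*(c) $\rho_P\ne\mathrm{id}$ for every reduced closed walk $P$ with $1\le|P|\le g$.*

**Proof.** *Step 1: a finite graph that enforces (a) and (c).* Fix $e\in E^\circ$ and a lift $\tilde e$ in the universal covering tree of $B$. Write $w_i$ for the directed edges of $w$, with indices modulo $|w|$. For each position $i$ at which $w$ uses $e$, let $\Lambda_i$ be the lift of $\cdots www\cdots$ that uses $\tilde e$ at that position.

The line $\Lambda_i$ contains two rays beginning with $\tilde e$. They read $w_iw_{i+1}\cdots$ and $w_i^{-1}w_{i-1}^{-1}\cdots$. All these sequences are different. Equality of two forward sequences, or of two backward ones, would make $w$ a proper power. If $w_{i+a}=w_{i'-a}^{-1}$ for all $a\ge0$, choose the representative $i'\ge i$ and take $a=\lfloor(i'-i)/2\rfloor$. This gives $w_j=w_j^{-1}$ or $w_j=w_{j+1}^{-1}$, and both are impossible. The sequences have period $|w|$, so any two rays separate within their first $|w|$ edges.

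From each $\Lambda_i$ take the segment of $5|w|$ edges that has $2|w|$ edges before $\tilde e$. The union of these segments is a tree. Their ends are distinct leaves, and the last $|w|$ edges before each leaf form a path whose inner vertices have degree two.

Glue the two ends of each segment together, and call the result $J_e$. It maps locally injectively to $B$, since $w$ is cyclically reduced. Each segment has become a cycle that reads a cyclic shift of $W$ and contains $\tilde e$ once. Every cycle of $J_e$ passes through a glued vertex. It therefore contains one of the paths of $|w|$ edges just described, and projects onto all of $E^\circ$.

Let $J$ be the disjoint union of all the $J_e$, one spare cycle reading $W$, and one path reading each walk in (c). Every cycle of $J$ projects onto all of $E^\circ$.

Suppose that $J$ embeds in $Z$ over $B$, and take the edges $\tilde e$ as gates. The lift of $W$ from $z_j$ runs once around one of the glued segments. It is closed and crosses a gate only at step $j$, so the $z_j$ are fixed and distinct. The spare cycle supplies five more fixed seats, which gives (a). The added paths have distinct ends, which gives (c).

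*Step 2: completing $J$ to a cover.* Choose a spanning tree $\tau$ of $B$ and distinct edges $f,f'\notin\tau$. Both lie in $E^\circ$. Delete from $J$ the edges not lying over $\tau$, and let $\Omega_0$ be the set of resulting components. Each component maps injectively to $\tau$, because a tree has no nonempty reduced closed walk. So the vertices of $J$ embed in $V(B)\times\Omega_0$.

Put $\rho_e=\mathrm{id}$ for $e\in\tau$. For $e\notin\tau$, the edges of $J$ define a partial injection $\rho_e$ of $\Omega_0$. Any extension of these maps to permutations of a larger set gives a cover containing $J$.

The partial map $\rho_f$ has no cycle, since that would give a cycle of $J$ whose projection avoids $f'$. Add three or four new seats to $\Omega_0$ to form a block of odd size $h$, and extend $\rho_f$ to an $h$-cycle on this block. Add any number of further blocks of $h$ new seats, on each of which $\rho_f$ is an $h$-cycle. Finally, add two seats $\alpha,\beta$ exchanged by $\rho_f$.

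Arrange the blocks as a balanced binary tree rooted at the first block. For each edge of this tree, let $\rho_{f'}$ exchange an unused new seat of one block with an unused new seat of the other. Let $\rho_{f'}$ also fix $\alpha$ and exchange $\beta$ with an unused new seat of the root. Each block needs at most three new seats for this. Extend all the partial maps to permutations arbitrarily.

Now $\rho_f^h=(\alpha\ \beta)$. Both $\rho_f^2$ and $\rho_{f'}$ fix $\alpha$, and $\rho_f^2$ is an $h$-cycle on every block. So a word of length $O(\log N)$ in these two permutations takes $\beta$ to any given $\omega\ne\alpha$. Conjugating $(\alpha\ \beta)$ by this word gives $(\alpha\ \omega)$, and every transposition is a product of at most three of these. The fundamental closed walks of $f$ and $f'$ at $o$ realize $\rho_f$ and $\rho_{f'}$. This proves (b). ∎

#### 4.2.3 Tokens and Counters

Put $x=\nu(W)$, let $M$ be a positive even integer, and set $M_e=Mx_e$ for $e\in E^\circ$. A *configuration* consists of:

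- a vertex of $B$;
- a bijective seating of tokens $1,\dots,N$ on $\Omega$;
- a counter $c_{e,q}\in\mathbb Z/M_e\mathbb Z$ for each $e\in E^\circ$ and each token $q$.

When the vertex moves along an edge $e$, every token moves along its own lift of $e$ in $Z$. If $e\in E^\circ$, the token that crosses the gate changes its $e$-counter. The change is $+1$ for a forward step and $-1$ for a backward step.

These moves make the configurations a cover of $B$. Let $\widetilde B$ be one connected component.

Renaming tokens and adding constants to counters commute with the moves. Together they act transitively on the configurations over each vertex. Such a map preserves $\widetilde B$ if it sends one configuration of $\widetilde B$ into $\widetilde B$. Hence $\widetilde B$ is symmetric. Lemma 2(c) shows that its girth exceeds $g$, and Lemma 2(b) gives $|\widetilde B|\ge N!$.

### 4.3 Distance Analysis

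**Lemma 3.** *Take a configuration over $o$, an edge $e\in E^\circ$, tokens $q\ne q'$ and an integer $a$. Some closed walk of length $O(|a|+\log N)$ adds $a$ to $c_{e,q}$, subtracts $a$ from $c_{e,q'}$, and changes nothing else.*

**Proof.** Call a closed walk $U$ at $o$ *pure* if $\rho_U=\mathrm{id}$. A pure walk adds some vector $\gamma_U(\omega)\in\mathbb Z^{E^\circ}$ to the counters of the token seated at $\omega$. For any closed walk $P$ at $o$, the walk $PUP^{-1}$ is also pure. Its vector at $\omega$ is $\gamma_U(\rho_P\omega)$, because during $P^{-1}$ each token retraces its route along $P$.

Choose a step $j$ of $W$ along $e$ and put $z=z_j$. Let $X$ be whichever of $W^a$ and $W^{-a}$ adds $a$ to the $e$-counter of the token at $z$. By Lemma 2(a), $X$ fixes the seats $z,z',z''$ and changes no other counter of their tokens.

Let $R$ and $R'$ realize $(z\ z')$ and $(z\ z'')$ as in Lemma 2(b). The walk $U=XRX^{-1}R^{-1}$ is pure, since $\rho_X$ commutes with $(z\ z')$. The tokens starting at $z$ and $z''$ begin $X^{-1}$ at $z'$ and $z''$ respectively. They are unaffected by it, and then retrace their routes along $R$. Hence $\gamma_U(z)=a\mathbf 1_e$ and $\gamma_U(z'')=0$.

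The pure walk $UR'U^{-1}R'^{-1}$ has vector $\gamma_U(\omega)-\gamma_U(\rho_{R'}\omega)$ at $\omega$. This is $a\mathbf 1_e$ at $z$, $-a\mathbf 1_e$ at $z''$, and zero elsewhere. Conjugate it by a walk realizing at most two transpositions that seat $q$ at $z$ and $q'$ at $z''$. ∎

For $s,t\in\widetilde B$, let $\Delta_{e,q}\in(-M_e/2,M_e/2]$ represent the counter of $t$ minus that of $s$. Put $\|\Delta\|=\sum_{e,q}|\Delta_{e,q}|$. Moving $s$ or $t$ by one step changes $\|\Delta\|$ by at most one.

**Lemma 4.** $\operatorname{dist}(s,t)=O(\|\Delta\|+M+N\log N)$.

**Proof.** After $O(1)$ steps we may assume that $s$ and $t$ lie over $o$. Some closed walk $P$ of $B$ leads from $s$ to $t$.

Along any closed walk, the sum $\sum_q c_{e,q}$ changes by the net flow through $e$. The sign of the walk's permutation depends only on the parities of the net flows. Write the net flow of $P$ as an integer combination of fundamental cycles, and reduce the coefficients modulo the even number $M\prod_{e\in E^\circ}x_e$. This gives a closed walk of length $O(M)$ with the same effect as $P$ on all the sums and on the sign. Follow that walk.

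The seating now differs from that of $t$ by an even permutation, which is a product of at most $N$ three-cycles. Each three-cycle is a commutator of two transpositions. It is therefore realized by a walk of length $O(\log N)$ with zero net flow. Follow these walks.

The seating and the sums are now correct, and the remaining counter difference has norm at most $\|\Delta\|+O(M+N\log N)$. Use Lemma 3 to correct the counters of tokens $2,\dots,N$ at the expense of token 1. The counters of token 1 are then correct, because the sums are. ∎

The next lemma reduces the coefficient of $\|\Delta\|$ to one. Define
$$D_e^\pm=\sum_q\max(\pm\Delta_{e,q},0),\qquad \theta=\max_{e\in E^\circ,\,\pm}\left|D_e^\pm-\frac{NMx_e}{8}\right|.$$

**Lemma 5.** $\operatorname{dist}(s,t)\le\|\Delta\|+O(\theta+M+N\log N)$.

**Proof.** Say that token $q$ has a *demand* of $|\Delta_{e,q}|$ units of type $(e,\operatorname{sign}\Delta_{e,q})$. A step along $e$ has type $(e,+)$ or $(e,-)$ according to its direction. One run of $W$ and one run of $W^{-1}$ together contain exactly $x_e$ steps of each of these two types. Put
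$$F=\max\{0,\lfloor NM/8-\theta-|W|M\rfloor\}.$$
After walking to the fibre of $o$, we make $F$ runs of $W$ and then $F$ runs of $W^{-1}$. We arrange that every step of these runs serves one unit of demand.

Suppose $F>0$. Throughout the runs, the unserved demand of type $(e,\pm)$ is at least $D_e^\pm-Fx_e\ge|W|Mx_e$. One token holds at most $Mx_e/2$ of it. So at least $2|W|$ tokens have unserved demand of each type. We can therefore assign distinct tokens to the $|W|$ steps of a run, each with unserved demand of its step's type.

Seat these tokens at the corresponding seats $z_j$, using $O(\log N)$ steps. By Lemma 2(a), a run serves one unit for each of them, returns them to their seats, and changes no other counter. Repeat the run until one of these demands is exhausted or the $F$ runs in the current direction are complete. Then make a new assignment.

There are at most $N|E^\circ|+2$ assignments. Seating thus takes $O(N\log N)$ steps in total, and disturbs the counters by at most that amount. The runs take $2F|W|\le\|\Delta\|$ steps. The demand left unserved is
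$$\|\Delta\|-2F|W|\le \frac{NM|W|}{4}+2|E^\circ|\theta-2F|W|=O(\theta+M),$$
and this estimate also holds when $F=0$. Lemma 4 completes the route in $O(\theta+M+N\log N)$ steps. ∎

**Proof of Theorem 2.** Let $\Pi$ be a shortest $s$–$t$ path. Only steps along $e$ change an $e$-counter, and each changes one counter by one. Hence
$$\nu_e(\Pi)\ge D_e^++D_e^-$$
for every edge, where the right side is taken to be zero outside $E^\circ$. The slacks in these inequalities add up to $\operatorname{dist}(s,t)-\|\Delta\|$. Lemma 5 therefore gives
$$\left\|\nu(\Pi)-\frac{NM}{4}x\right\|_1=O(\theta+M+N\log N).\tag{1}$$

Now let $t$ be uniform in a fibre $\Phi$. The fibre is invariant under every change of counters that preserves the sums $\sum_qc_{e,q}$: walk to $o$, apply Lemma 3 repeatedly, and walk back. So for each $e$, the values $\Delta_{e,2},\dots,\Delta_{e,N}$ are independent and uniform. Their positive and negative parts have means $M_e/8\pm1/4$ and variance $O(M^2)$. It follows that $\mathbb E\theta=O(M\sqrt N+N)$.

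Set $T=NM|W|/4$ and $M=2\lceil A\log N\rceil$. By (1) and Lemma 1, the average in Theorem 2 is at most
$$\left(\varepsilon/2+O(N^{-1/2}+A^{-1})\right)T.$$
This is at most $\varepsilon T$ for a large constant $A$ and all large $N$ allowed by Lemma 2. Finally, Lemma 4 bounds the diameter by $O(NM+N\log N)=O(AN\log N)$, while $|\widetilde B|\ge N!$. ∎

### 4.4 From Covers to Replicas

**Proof of Theorem 1.** Let $H$ be a replica, and let $u_0\cdots u_d$ be a shortest path in it. The nodes $u_{i-1}$ and $u_{i+1}$ are distinct and non-adjacent. Ego networks are preserved, so the same holds for their projections. Inserting the maximal clique of each projected edge therefore gives a reduced walk of length $2d$ in the incidence graph $B$.

Its count vector $\nu$ satisfies $2\nu_e\le\nu(u)+2$ whenever $u\in e$, since each inner visit to $u$ uses two different edges. The number of inner nodes of the path lying over $v$ is within 1 of $\nu(v)/2$.

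Let $\bar\nu$ be the mean of $\nu$ over uniform endpoints and a uniform shortest path between them. Then $\|\bar\nu\|_1=2\ell(H)$ and
$$b_H(v)=\frac{\bar\nu(v)}{\|\bar\nu\|_1}+O\left(\frac1{\ell(H)}\right).\tag{2}$$
Degrees are bounded, so $\ell(H)\to\infty$ as $|H|\to\infty$. Every limit point of $\bar\nu/\|\bar\nu\|_1$ thus lies in $\mathcal K(B)$. This proves (i).

For (ii), choose $y$ representing $b$, and apply Theorem 2 with $\varepsilon/3$ and $g=4r+3$. Let $H$ consist of the vertices of $\widetilde B$ over $V$, two being adjacent when they have a common neighbour. This graph is connected, and it inherits the symmetry and the diameter bound.

Both $B$ and $\widetilde B$ have girth at least 8. Hence, in both $G$ and $H$, the neighbours of a node correspond bijectively to the reduced two-step walks from it in $B$ or $\widetilde B$. Two neighbours are adjacent exactly when these walks have the same middle vertex. So $H$ is a replica. The $r$-ego network of $u$ is determined by the ball of radius $2r+1$ in $\widetilde B$, which is the same tree as in the universal cover of $B$.

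Shortest paths of $H$ correspond bijectively to shortest paths of $\widetilde B$ with ends over $V$. Theorem 2 gives $\|\bar\nu-Ty\|_1\le\varepsilon T/3$, so $\bar\nu/\|\bar\nu\|_1$ is within $2\varepsilon/3$ of $y$. For large $H$, (2) finishes the proof. ∎

**Corollary 1.** *Let $G$ be admissible. If some $b\in\mathcal P(G)$ decreases strictly along a ranking, then arbitrarily large symmetric replicas attain that ranking. If arbitrarily large replicas attain it, then some $b\in\mathcal P(G)$ decreases weakly along it.*

**Proof.** All fibres have the same size, and BC is constant on each fibre of a symmetric replica. The first claim follows from Theorem 1(ii), with $\varepsilon$ smaller than the least gap between entries of $b$. The second follows from Theorem 1(i). ∎

Both conditions can be tested by linear programming.

## 5. APPLICATIONS

### 5.1 Rankings on Erdős–Rényi Networks

**Theorem 3.** *There is a constant $C$ such that, if $C\log n/n\le p=o(n^{-4/5})$, then with probability tending to one $G=G(n,p)$ is admissible and each of its $n!$ rankings is attained by replicas as in Theorem 1(ii).*

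**Proof.** The expected number of pairs of triangles sharing an edge is $O(n^4p^5)=o(1)$. The expected number of nodes in three edge-disjoint triangles is $O(n^7p^9)=o(1)$. So with high probability $G$ is diamond-free and each node meets at most four triangle edges. For large $C$, with high probability $G$ is also connected and has minimum degree at least $0.9np$. It then has more than $n+1$ edges outside triangles, so it is admissible.

We use the following published bound (Feige and Ofek, 2005; Lei and Rinaldo, 2015, Theorem 5.2). For $p\ge C\log n/n$, with high probability the adjacency matrix differs from its expectation by $O(\sqrt{np})$ in operator norm. Consequently, for all node sets $X,Y$, the number of adjacent ordered pairs in $X\times Y$ is at most
$$p|X||Y|+O\left(\sqrt{np|X||Y|}\right).\tag{3}$$

Fix a node $v$. Delete $v$ and all triangle edges, and let $V'=V\setminus\{v\}$. Let $e'(X,Y)$ count adjacent ordered pairs in the remaining graph. We claim that all $X,Y\subseteq V'$ satisfy
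$$e'(X,V'\setminus Y)\ge2(|X|-|Y|).\tag{4}$$
Replacing $(X,Y)$ by $(V'\setminus Y,V'\setminus X)$ changes neither side. So we may assume $|Y|<|X|$ and $|Y|\le n/2$. By (3), the left side is then at least $(0.9np-5-0.5np-O(\sqrt{np}))|X|\ge2|X|$, which proves (4).

Form a flow network on two copies of $V'$. Give each left node a supply of 2 and each right node a demand of 2. Give each adjacent ordered pair an arc of capacity 1 from left to right. Inequality (4) is the cut condition, so all demands can be met. Averaging the two directions of each edge gives weights $\xi_e\in[0,1]$ that sum to 2 at every node of $V'$.

Each remaining edge $e$ is a maximal clique of $G$. Give both of its incidences the weight $\xi_e/(2(n-1))$. The resulting vector lies in $\mathcal K(B)$, and it shows that the uniform distribution on $V\setminus\{v\}$ belongs to $\mathcal P(G)$.

This holds for every $v$. By convexity, $(\mathbf 1-\mu)/(n-1)\in\mathcal P(G)$ for every probability vector $\mu$. Choose $\mu$ strictly increasing along the ranking and apply Corollary 1. ∎

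### 5.2 Accuracy of GraphSHS and Meta-GraphSHS

Let $G$ satisfy the conclusion of Theorem 3, and let $k\le n/2$. For each $k$-set $S\subseteq V$, fix a replica $H_S$ attaining a ranking that begins with $S$. Its SHSs, the top $k/n$ fraction of its nodes, are exactly the nodes over $S$.

The loss on labelled nodes of $H_S$ depends only on the parameters and on the projections and labels of those nodes. The next statement therefore covers fine-tuning after any amount of meta-training.

**Corollary 2.** *Choose $S$ uniformly, and reveal the labels of $j\le n-2k$ independent uniform nodes of $H_S$. Suppose the parameters of GraphSHS are chosen by any rule from $G$, these labels and the projections of these nodes. Then the expected accuracy on $H_S$ is at most*
$$1-\frac kn\left(1-\frac jn\right).$$

**Proof.** Predictions and true labels are both constant on fibres, and the revealed fibres are independent of $S$. Reveal more fibres, if necessary, until there are exactly $j$. Suppose that $i$ of them lie over $S$. Each other fibre then lies over $S$ with conditional probability $(k-i)/(n-j)\le1/2$. So at least $k-i$ fibres are misclassified in conditional expectation. Finally, $\mathbb Ei=jk/n$. ∎

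For $j=0$, the bound is the accuracy of labelling every node normal. For each fixed depth $L$, this case remains valid with arbitrary $r$-ego features and with independent random identifiers drawn from a fixed distribution. Indeed, choose the $H_S$ with radius $L+r$ in Theorem 1(ii). The distribution of the output at a node over $v$ is then independent of $S$.

One label from each fibre, on the other hand, determines all the labels. On this family, labels from the test network are therefore both necessary and sufficient.

### 5.3 Sensitivity to Mean Distance

The constant $C$ in Theorem 1(ii) depends on the target profile. The freedom disappears when distances are as short as counting allows.

The *non-backtracking matrix* of $B^\circ$ is indexed by directed edges, and its $(e,e')$ entry is 1 exactly when $ee'$ is a reduced walk. This matrix is irreducible for every connected graph of minimum degree at least two that is not a cycle (Kotani and Sunada, 2000). Let $\lambda$ be its spectral radius.

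**Theorem 4.** *For admissible $G$, there are a vector $b^*$ and a constant $C$ such that the following holds for replicas with $|H|\to\infty$. We always have $\ell(H)\ge(1-o(1))\log|H|/(2\log\lambda)$. If $\ell(H)\le(1+\eta)\log|H|/(2\log\lambda)$ for a fixed $\eta\in(0,1]$, then*
$$\|b_H-b^*\|_1\le C\sqrt\eta+o(1).$$

**Proof.** For $\varphi\in[-1,1]^V$, multiply the columns indexed by edges entering a node $v\in V$ by $e^{\varphi(v)}$. Let $\psi(\varphi)$ be twice the logarithm of the resulting spectral radius. By Perron–Frobenius theory, $\psi$ is smooth, and the ratios of entries of the Perron vector are bounded on the cube. Put $b^*=\nabla\psi(0)$.

For a walk $P$, let $\varphi(P)$ be the sum of $\varphi$ over its inner visits to $V$. A reduced walk has only $O(1)$ steps outside $B^\circ$, all at its ends. So the sum of $e^{\varphi(P)}$ over reduced walks of length $2d$ from a given node is $O(e^{d\psi(\varphi)})$, uniformly in $\varphi$. The weights $e^{\varphi(P)-d\psi(\varphi)}/(d+1)^2$ therefore have bounded total over all $d$.

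Choose uniform $s,t\in H$ and a uniform shortest path between them. Given $s$, the associated walk in $B$ determines $t$, so its entropy is at least $\log|H|$. Gibbs' inequality against the weights above, followed by Jensen's inequality, gives
$$\log|H|\le\ell(H)\left(\psi(\varphi)-\varphi\cdot b_H\right)+O(\log\ell(H)).$$
Taking $\varphi=0$ proves the first claim, since $\psi(0)=2\log\lambda$. Under the second hypothesis, Taylor's theorem yields
$$\varphi\cdot(b_H-b^*)\le\eta\psi(0)+O(\|\varphi\|_\infty^2)+o(1).$$
Take $\varphi=\sqrt\eta\,\operatorname{sign}(b_H-b^*)$ and divide by $\sqrt\eta$. ∎

### 5.4 Discussion

**Networks other than replicas.** Let $G$ be triangle-free and admissible. Consider any connected $H$ all of whose stable colours occur in $G$, when refinement is run on their disjoint union. Every reduced walk in $H$ has the same colour sequence as some reduced walk in $G$. Indeed, once two consecutive nodes are matched, the remaining neighbours of the second have the same multiset of colours in both graphs. The proof of Theorem 1(i) therefore applies to the BC totals of colour classes. Their limit set over all such $H$ is exactly the image of $\mathcal P(G)$ under summing over classes.

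**Networks with diamonds.** If degree is the only feature, ego networks need not be preserved. Taking $B$ to be the subdivision of $G$, the same proofs then characterize the profiles of ordinary connected covers of every connected $G$ with $m>n$.

For replicas, some restriction on $G$ is unavoidable. Replicas are the finite connected covers of the clique complex, whose fundamental group can be any finitely presented group. No algorithm decides whether such a group $\Gamma$ has a nontrivial finite quotient (Bridson and Wilton, 2015). It has one exactly when $\Gamma*\Gamma$ has subgroups of arbitrarily large finite index. So for general $G$ it is undecidable even whether the limit set is empty.

**Size.** Our replicas have at least $N!$ nodes, where $N>|E^\circ|$. The results describe the information available to a model in the worst case. They do not contradict the accuracy that Goel et al. measure on their benchmarks.

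## 6. CONCLUSION

We determined what identifier-free message passing can know about the distribution of betweenness in large replicas of a diamond-free network. The only constraint is that a shortest path never reverses an edge or uses two consecutive edges of one clique. This remains true for symmetric replicas of logarithmic diameter, and on sparse random networks it leaves every ranking possible. A nearly minimal mean distance, by contrast, nearly determines the profile.

Two questions remain open. One is whether replicas of polynomial size can attain every ranking. The other is which profiles occur in symmetric replicas that are expanders.
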